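\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\T}{\mathrm{T}}

\title{Absolute-value based preconditioning of complex-shifted Laplacian
systems: a short proof of the eigenvalue bounds, with a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex-shifted Laplacian systems can be solved by applying MINRES to a real
$2\times2$ block form. Lin, Li and Hon precondition this form by the absolute
value of an averaged-coefficient matrix and, under an assumption on the shift,
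bound the preconditioned spectrum independently of the matrix size. In this
work, we give a short proof of these bounds: the eigenvalue problem is written
as one complex equation and multiplied by two vectors. We obtain the original
constants whenever the real part of the shift is nonnegative or lies below an
explicit threshold. For negative real parts above the threshold, we show by an
example that the original statement is false in general, and we prove that the
bounds for nonnegative real parts hold there instead. The same argument gives
size-independent bounds, with other constants, for every shift outside
$(-\infty,0]$.
\end{abstract}

\section{Introduction}\label{sec:intro}
This work concerns the iterative solution of
\begin{equation}\label{eq:complex}
(K+\lambda I)\mathbf z=\mathbf f,\qquad
\lambda=\alpha+\beta\ii,\quad \alpha,\beta\in\mathbb R,
\end{equation}
where $K\in\mathbb R^{M\times M}$ is the finite difference matrix of
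$-\nabla\cdot(a(\mathbf x)\nabla)$ on a uniform grid in a rectangular domain
with Dirichlet conditions, and $0<\check a\le a(\mathbf x)\le\hat a$. The
matrix obtained for $a\equiv1$ is denoted by $L$.

Such systems occur inside preconditioners for the Helmholtz equation
\cite{EVO} and for all-at-once discretizations of evolution equations
\cite{MPW}. Solvers include splitting methods \cite{BBC} and methods based on
an equivalent real system \cite{AK}. The real system used here is
\begin{equation}\label{eq:real}
\underbrace{\begin{bmatrix}\beta I&K+\alpha I\\ K+\alpha I&-\beta I
\end{bmatrix}}_{=:\cA}
\begin{bmatrix}\operatorname{Re}\mathbf z\\ \operatorname{Im}\mathbf z\end{bmatrix}
=\begin{bmatrix}\operatorname{Im}\mathbf f\\ \operatorname{Re}\mathbf f\end{bmatrix}.
\end{equation}
Block diagonal preconditioners for matrices of this shape are studied in
\cite{Z,BCW,KSZ}. For instance, if $K+\alpha I$ is positive definite, taking
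both diagonal blocks equal to $K+(\alpha+|\beta|)I$ is known to give
eigenvalues with modulus in $[1/\sqrt2,1]$; see also \cite[Theorem 5]{TGPW}.
Absolute-value preconditioning was introduced by Vecharynski and Knyazev
\cite{VK}. Lin, Li and Hon \cite{LLH} proposed the following version for
\eqref{eq:real}, which fast sine transforms invert in $O(M\log M)$ operations:
\begin{equation}\label{eq:P}
\cP=\begin{bmatrix}P&\\&P\end{bmatrix},\qquad
P=\sqrt{(\gamma L+\alpha I)^2+\beta^2I},\qquad \gamma=\sqrt{\check a\hat a}.
\end{equation}

Let $c_0>0$ be a lower bound for the eigenvalues of $L$, and put
$\kappa=\sqrt{\hat a/\check a}$. The main theorem of \cite{LLH} (Theorem 3
there)\footnote{All statements about \cite{LLH} refer to the arXiv text. We
have not compared it with the journal version of 2025.} assumes
$\check ac_0+|\beta|-|\alpha|>0$. It states that the eigenvalues of
$\cP^{-1}\cA$ have modulus in $[1/\mu_0,\mu_0]$ if $\alpha\ge0$, and in
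$[\tilde\mu_1,\tilde\mu_0]$ if $\alpha<0$, where
\begin{equation}\label{eq:constants}
\mu_0=\sqrt2\,\kappa,\qquad
\tilde\mu_0=\frac{\sqrt2\,(\hat ac_0+|\beta|-\alpha)}{\gamma c_0+|\beta|+\alpha},
\qquad
\tilde\mu_1=\frac{\check ac_0+|\beta|+\alpha}{\sqrt2\,(\gamma c_0+|\beta|-\alpha)}.
\end{equation}
The proof in \cite{LLH} first analyzes the ideal preconditioner
$|\cA|=\sqrt{\cA^2}$ by a singular value decomposition. It then factors the
preconditioned matrix and its inverse through $|\cA|^{1/2}$, and compares
$|\cA|$ with $\cP$ in four chains of Rayleigh quotient estimates, one for each
endpoint and each sign of $\alpha$.

We make two contributions. The first is a shorter proof, which needs no ideal
preconditioner, no matrix norm and no square root or absolute value of a
matrix involving $K$. The eigenvalue problem takes the form
$(K+\lambda I)w=\ii\mu P\overline w$. Multiplying it by $w^*$ gives the lower
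bound and multiplying it by $w^\T$ gives the upper bound, for both signs of
$\alpha$ at once. Such antilinear eigenvalue problems are classical: they
underlie the Autonne--Takagi factorization \cite{GPP} and were used for norm
estimates in \cite{PGP}. From \cite{LLH} we keep the scalar comparison of
$\sqrt{\xi^2+\eta^2}$ with $|\xi|+|\eta|$, which produces the factor $\sqrt2$.

The second contribution is a correction. The statement for $\alpha<0$ is false
as printed, so it cannot be proved verbatim. It becomes true, with the same
hypothesis and the same two intervals, when the boundary between the two cases
is moved from $\alpha=0$ to
\begin{equation}\label{eq:alpha0}
\alpha_0=-\frac{\kappa-1}{\kappa+1}\,|\beta|\le0.
\end{equation}
Our conclusion thus differs from the printed one only for $\alpha_0<\alpha<0$,
which is exactly the range where the argument of \cite{LLH} breaks down.

Section \ref{sec:theory} contains the proof and its consequences for MINRES.
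Section \ref{sec:example} gives the counterexample, and Section
\ref{sec:conclusions} concludes.

\section{Theoretical results}\label{sec:theory}
We first recall the textbook estimate that turns eigenvalue bounds into a
convergence rate. It plays no part in the proof of the eigenvalue bounds.

\begin{lemma}[see \cite{ESW,G}]\label{lem:minres}
Let $\cA$ be real symmetric and nonsingular, let $\cP$ be real symmetric
positive definite, and put $\cS=\cP^{-1/2}\cA\cP^{-1/2}$. The residuals
$\mathbf r_k=\mathbf g-\cA\mathbf x_k$ of MINRES for $\cA\mathbf x=\mathbf g$
with preconditioner $\cP$ satisfy
\begin{equation}\label{eq:min}
\|\mathbf r_k\|_{\cP^{-1}}
=\min_{\deg q\le k,\ q(0)=1}\|q(\cS)\cP^{-1/2}\mathbf r_0\|_2,
\end{equation}
where $\|\mathbf r\|_{\cP^{-1}}=\|\cP^{-1/2}\mathbf r\|_2$. If all eigenvalues
of $\cP^{-1}\cA$ have modulus in $[m_1,m_2]$ with $0<m_1<m_2$, then
\[
\|\mathbf r_k\|_{\cP^{-1}}\le
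2\Big(\frac{m_2-m_1}{m_2+m_1}\Big)^{\lfloor k/2\rfloor}
\|\mathbf r_0\|_{\cP^{-1}}.
\]
\end{lemma}

In \cite{LLH} this estimate is quoted with $\|\cP^{-1}\mathbf r_k\|_2$. We use
the norm above throughout, since it is the one that MINRES minimizes and to
which the textbook estimate applies.

\subsection{Spectral analysis of $\cP^{-1}\cA$}
For real symmetric matrices, $H_1\preceq H_2$ means that $H_2-H_1$ is positive
semidefinite. In that case $w^*H_1w\le w^*H_2w$ for complex vectors $w$ as
well. The results of this section hold for any real symmetric $K$, $L$ and any
$c_0>0$ with the following standard properties.

\begin{lemma}\label{lem:KL}
$\check aL\preceq K\preceq\hat aL$, and $L\succeq c_0I$ for some $c_0>0$
independent of $M$.
\end{lemma}
\begin{proof}
Extend a real grid vector $v$ by zero to the boundary. Then
$v^\T Kv=\sum a_{ij}h_{ij}^{-2}(v_i-v_j)^2$, summed over the grid edges, where
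$h_{ij}$ is the edge length and $a_{ij}\in[\check a,\hat a]$. Taking
$a_{ij}=1$ gives $v^\T Lv$, which proves the first claim. On a grid line with
$n$ edges of length $h$, the Cauchy--Schwarz inequality gives
$v_j^2\le n\sum_i(v_i-v_{i-1})^2$. Summing over $j$ and over all parallel
lines gives $v^\T v\le d^2\,v^\T Lv$, where $d=nh$ is a side length of the
domain.
\end{proof}

\begin{theorem}\label{thm:main}
Assume $\check ac_0+|\beta|+\alpha>0$, which is automatic for $\alpha\ge0$.
Then $\cP$ is positive definite and, with the constants \eqref{eq:constants}
and \eqref{eq:alpha0}, the spectrum of $\cP^{-1}\cA$ satisfies
\begin{description}
\item[(i)] $\sigma(\cP^{-1}\cA)\subset[-\mu_0,-1/\mu_0]\cup[1/\mu_0,\mu_0]$
if $\alpha\ge\alpha_0$, and in particular if $\alpha\ge0$;
\item[(ii)] $\sigma(\cP^{-1}\cA)\subset
[-\tilde\mu_0,-\tilde\mu_1]\cup[\tilde\mu_1,\tilde\mu_0]$
if $\alpha\le\alpha_0$.
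\end{description}
\end{theorem}
\begin{proof}
Put $b=|\beta|+\alpha$ and $B=|\beta|+|\alpha|$. For every $s\ge0$,
\begin{equation}\label{eq:scalar}
(s+b)/\sqrt2\le|s+\lambda|\le s+|\lambda|\le s+B.
\end{equation}
Since $P$ is the function $s\mapsto|s+\lambda|$ applied to $\gamma L$, it
follows that
\begin{equation}\label{eq:Pbounds}
(\gamma L+bI)/\sqrt2\preceq P\preceq\gamma L+BI.
\end{equation}
As $\gamma c_0+b>0$, the matrix $\cP$ is positive definite. Hence each
eigenvalue $\mu$ of $\cP^{-1}\cA$ is real and has a real unit eigenvector
$(x,y)$:
\[
\beta x+(K+\alpha I)y=\mu Px,\qquad (K+\alpha I)x-\beta y=\mu Py.
\]
Add $\ii$ times the first equation to the second. The unit vector $w=x+\ii y$
then satisfies
\begin{equation}\label{eq:anti}
(K+\lambda I)w=\ii\mu P\overline w.
\end{equation}

Put $s=w^*Kw$, $t=w^*Lw$ and $p=w^*Pw$. For any real positive semidefinite $H$
we have $|w^*H\overline w|=|w^\T Hw|\le w^*Hw$; this is the triangle
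inequality $|\sum v_j^2|\le\sum|v_j|^2$ for $v=H^{1/2}w$. Multiplying
\eqref{eq:anti} by $w^*$ and by $w^\T$ therefore gives
\begin{equation}\label{eq:key}
|s+\lambda|=|\mu|\,|w^*P\overline w|\le|\mu|\,p,
\qquad
|\mu|\,p=|w^\T Kw+\lambda w^\T w|\le s+|\lambda|.
\end{equation}
Since $\check at\le s\le\hat at$, \eqref{eq:scalar} and \eqref{eq:key} give
$(\check at+b)/\sqrt2\le|\mu|\,p\le\hat at+B$, while \eqref{eq:Pbounds} gives
$(\gamma t+b)/\sqrt2\le p\le\gamma t+B$. All these quantities are positive
because $t\ge c_0$. Dividing,
\begin{equation}\label{eq:lu}
\ell(t):=\frac{\check at+b}{\sqrt2\,(\gamma t+B)}
\;\le\;|\mu|\;\le\;
\frac{\sqrt2\,(\hat at+B)}{\gamma t+b}=:u(t).
\end{equation}

As $\hat a/\gamma=\gamma/\check a=\kappa$, both $u'$ and $-\ell'$ have the
sign of $\kappa b-B$ on $[c_0,\infty)$. This number equals $(\kappa-1)B\ge0$
for $\alpha\ge0$, and $(\kappa+1)(\alpha-\alpha_0)$ for $\alpha\le0$. So
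$\alpha\ge\alpha_0$ gives $1/\mu_0=\ell(\infty)\le|\mu|\le u(\infty)=\mu_0$,
and $\alpha\le\alpha_0$ gives
$\tilde\mu_1=\ell(c_0)\le|\mu|\le u(c_0)=\tilde\mu_0$.
\end{proof}

Inserting these intervals into Lemma \ref{lem:minres} gives the convergence
factors of \cite[Theorem 4]{LLH}, with the same change of boundary.

\begin{theorem}\label{thm:minres}
Assume $\check ac_0+|\beta|+\alpha>0$. For every real initial guess, MINRES
for \eqref{eq:real} with preconditioner $\cP$ satisfies
$\|\mathbf r_k\|_{\cP^{-1}}\le
2\theta^{\lfloor k/2\rfloor}\|\mathbf r_0\|_{\cP^{-1}}$, where
\[
\theta=\theta_1:=\frac{\mu_0^2-1}{\mu_0^2+1}\quad\text{if }\alpha\ge\alpha_0,
\qquad
\theta=\theta_2:=\frac{\tilde\mu_0-\tilde\mu_1}{\tilde\mu_0+\tilde\mu_1}
\quad\text{if }\alpha\le\alpha_0.
\]
In both cases $\theta\in(0,1)$ is independent of $M$.
\end{theorem}

\begin{remark}\label{rem:gap}
For $\alpha<0$, each of the two estimates in \cite{LLH} bounds a fraction from
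above by replacing $L$ with $c_0I$ in its denominator. This requires a
nonnegative numerator. The scalar factors in the two numerators are
\begin{align*}
(\hat a^{-1}-\gamma^{-1})|\beta|+(\hat a^{-1}+\gamma^{-1})|\alpha|
&=\hat a^{-1}(\kappa+1)(\alpha_0-\alpha),\\
(\gamma^{-1}-\check a^{-1})|\beta|+(\gamma^{-1}+\check a^{-1})|\alpha|
&=\gamma^{-1}(\kappa+1)(\alpha_0-\alpha).
\end{align*}
The step is therefore justified precisely in the range of Theorem
\ref{thm:main}(ii).
\end{remark}

\subsection{Other shifts}
The inequalities \eqref{eq:key} used the assumption on $\lambda$ only to make
$P$ positive definite. Replacing \eqref{eq:scalar} by the usual half-angle
estimate for a sector thus covers all nonreal shifts.

\begin{proposition}\label{prop:all}
Let $\lambda=|\lambda|e^{\ii\phi}\ne0$ with $|\phi|<\pi$, and put
$c=\cos(\phi/2)$. Then $\cP$ is positive definite, and every eigenvalue $\mu$
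of $\cP^{-1}\cA$ satisfies $c/\kappa\le|\mu|\le\kappa/c$.
\end{proposition}
\begin{proof}
For $s\ge0$ we have
$|s+\lambda|\ge\operatorname{Re}\big(e^{-\ii\phi/2}(s+\lambda)\big)
=c(s+|\lambda|)$. Hence $P$ is positive definite and, with $s,t,p$ as in
\eqref{eq:key},
\[
c(s+|\lambda|)\le|\mu|\,p\le s+|\lambda|,\qquad
c(\gamma t+|\lambda|)\le p\le\gamma t+|\lambda|.
\]
Now divide, noting that $\gamma t/\kappa\le s\le\kappa\gamma t$ implies
$(s+|\lambda|)/(\gamma t+|\lambda|)\in[1/\kappa,\kappa]$.
\end{proof}

\section{A counterexample}\label{sec:example}
We show that neither the interval $[\tilde\mu_1,\tilde\mu_0]$ nor the factor
$\theta_2$ is valid for all $\alpha<0$. The failure occurs on every
sufficiently fine grid, for every admissible $c_0$, and with $\check a$ and
$\hat a$ equal to the true extrema of the coefficient.

\begin{example}
On $(0,1)$, take the three-point scheme with $h=1/(M+1)$ and $a$ sampled at
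the edge midpoints. Let $a$ be smooth and nondecreasing, with $a=1$ on
$[0,1/3]$ and $a=100$ on $[2/3,1]$, and let $\lambda=-1+10^5\,\ii$. Then
$\check a=1$, $\hat a=100$ and $\gamma=\kappa=10$. The hypothesis
$\check ac_0+|\beta|-|\alpha|>0$ holds, and $\alpha_0<\alpha<0$. Any
admissible $c_0$ is at most the smallest eigenvalue
$4h^{-2}\sin^2(\pi h/2)<10$ of $L$. In \eqref{eq:lu}, $u$ is increasing and
$\ell$ is decreasing, so
\begin{equation}\label{eq:claimed}
\tilde\mu_0\le u(10)=\frac{101001\sqrt2}{100099}<1.43,\qquad
\tilde\mu_1\ge\ell(10)=\frac{100009}{100101\sqrt2}>0.7,\qquad
\theta_2<0.35.
\end{equation}

\emph{Eigenvalues.} Let $m_1$ and $m_2$ be the smallest and largest moduli of
the eigenvalues of $\cP^{-1}\cA$. Let $e$ be the first or the last coordinate
vector. For $h\le1/5$ we have $Ke=a_*Le$, with $a_*=1$ or $a_*=100$
respectively. For $v=(e,0)$, the number
\[
R=\frac{v^\T\cA\cP^{-1}\cA v}{v^\T\cP v}
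=\frac{e^\T\big((a_*L+\alpha I)^2+\beta^2I\big)P^{-1}e}{e^\T Pe}
\]
is a Rayleigh quotient of $\cS^2$, so $m_1^2\le R\le m_2^2$. The functions
$|a_*t+\lambda|^2/|\gamma t+\lambda|-a_*^2t/\gamma$ and
$|\gamma t+\lambda|-\gamma t$ are bounded on $[0,\infty)$, and
$e^\T Le=2h^{-2}$. Therefore
\[
R=\frac{2a_*^2\gamma^{-1}h^{-2}+O(1)}{2\gamma h^{-2}+O(1)}
\longrightarrow\frac{a_*^2}{\gamma^2}\qquad(h\to0).
\]
Thus $\limsup m_1\le1/10$ and $\liminf m_2\ge10$. By \eqref{eq:claimed}, both
endpoints of $[\tilde\mu_1,\tilde\mu_0]$ are violated for all small $h$. The
endpoints $1/(10\sqrt2)$ and $10\sqrt2$ given by Theorem \ref{thm:main}(i)
are, in the limit, within a factor $\sqrt2$ of the true ones.

\emph{Residuals.} Replacing $w$ by $\ii w$ in \eqref{eq:anti} changes $\mu$ to
$-\mu$, so the spectrum is symmetric (cf.\ \cite[Section 4]{KSZ}). Take $h$ so
small that $\varepsilon:=m_1^2/m_2^2<10^{-3}$. Choose the initial guess so
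that $\cP^{-1/2}\mathbf r_0$ is a unit vector whose squared components along
eigenvectors of $\cS$ are $9/20$ for each of $\pm m_1$ and $1/20$ for each of
$\pm m_2$. By symmetry, a linear term in $q$ cannot decrease the norm in
\eqref{eq:min}. Taking $q(\mu)=1-\xi\mu^2/m_2^2$, we obtain
\[
\|\mathbf r_2\|_{\cP^{-1}}^2
=\min_{\xi\in\mathbb R}\big[0.9(1-\xi\varepsilon)^2+0.1(1-\xi)^2\big]
=\frac{0.9(1-\varepsilon)^2}{1+9\varepsilon^2}>0.81.
\]
So $\|\mathbf r_2\|_{\cP^{-1}}>0.9\,\|\mathbf r_0\|_{\cP^{-1}}$, whereas
$2\theta_2<0.7$.
\end{example}

\section{Conclusions}\label{sec:conclusions}
The eigenvalue bounds for the preconditioner of Lin, Li and Hon follow from
multiplying the single equation \eqref{eq:anti} by $w^*$ and by $w^\T$. Under
their assumption on the shift, this recovers their constants for $\alpha\ge0$
and for $\alpha\le\alpha_0$. For $\alpha_0<\alpha<0$ their stated interval can
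fail, and the interval for $\alpha\ge0$ takes its place. Their conclusion that
MINRES converges at a rate independent of the matrix size is unaffected. By
Proposition \ref{prop:all} and Lemma \ref{lem:minres}, it extends to every
fixed shift outside $(-\infty,0]$.

\end{document}
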